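\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of a Disturbance-to-State Stability Criterion\\
for Linear Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear transport equations with constant positive speeds whose
inflow boundary is driven, through a first-order filter, by a disturbed
measurement of the outflow. Tanwani, Prieur and Tarbouriech gave two matrix
inequalities under which the maximum norm of the state is bounded by an
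exponentially decaying term plus a multiple of the $\cL^\infty$-norm of the
disturbance, for compatible initial data in $\cH^1$. We give a short,
self-contained proof of their theorem under the same hypotheses. Applying
the differential operator of the filter to the state of the PDE removes the
controller state from the boundary condition. A single weighted energy
balance then bounds both the maximum norm and the $\cH^1$-norm. Neither
semigroup theory nor approximation by smooth solutions is needed.
\end{abstract}

\section{Introduction}
Hyperbolic partial differential equations (PDEs) describe transport and
propagation, and they are usually sensed and actuated at the boundary. Since
sensors are imperfect, one wants to know how far a bounded measurement error
can move the state at each point of the domain. The main theorem of Tanwani,
Prieur and Tarbouriech \cite[Theorem~2]{TPT17} answers this question for a
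class of linear systems with dynamic feedback. This article gives a simpler
proof of that theorem.

\subsection{System Class}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$, and
let $H\in\R^{n\times n}$ and $B\in\R^{n\times m}$. The state
$X:[0,1]\times\R_+\to\R^n$ obeys
\begin{subequations}\label{eq:plant}
\begin{gather}
X_t(z,t)+\Lambda X_z(z,t)=0,\qquad X(\cdot,0)=X^0,\label{eq:pde}\\
X(0,t)=HX(1,t)+Bu(t).\label{eq:bc}
\end{gather}
\end{subequations}
The available measurement is $X(1,t)+d(t)$, where $d$ is measurable and
locally essentially bounded. For $\alpha>0$ and $K\in\R^{m\times n}$, the
controller is
\begin{equation}\label{eq:ctrl}
\dot\eta(t)=-\alpha\eta(t)+\alpha\big(X(1,t)+d(t)\big),\qquad
\eta(0)=\eta^0,\qquad u(t)=K\eta(t).
\end{equation}
The property to be proved is the \emph{disturbance-to-state stability} (DSS)
estimate
\begin{equation}\label{eq:dss}
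\max_{z\in[0,1]}|X(z,t)|^2\le
C\big(e^{-\sigma t}M_{X^0}+\|d_{[0,t]}\|_\infty^2\big),\qquad
M_{X^0}:=\|X^0\|_{\cH^1}^2+|\eta^0-X^0(1)|^2 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm, $\|d_{[0,t]}\|_\infty$ is the essential
supremum of $|d|$ on $[0,t]$, and $C,\sigma>0$ do not depend on $t$, $d$ or
the initial data. This is the estimate with which the proof in
\cite[Section~4.5]{TPT17} concludes. Remark~\ref{rem:square} explains why the
squares are needed.

\subsection{Motivation}
The proof in \cite{TPT17} differentiates three functionals, which measure
$X$, $X_z$ and $\eta-X(1,\cdot)$. The second one requires a boundary
condition for $X_z$ and a density argument, and it produces many cross terms.
A further estimate of $X(0,t)$ is then needed to reach the maximum norm.

Most of this work can be avoided by using the variable
\[
Y:=X_t+\alpha X=\alpha X-\Lambda X_z .
\]
It solves the same transport equation as $X$. By \eqref{eq:ctrl}, its
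boundary condition does not involve $\eta$. Moreover, $X$ is recovered from
$Y$ and $X(1,t)$ by solving an ordinary differential equation in $z$, and
this turns an $\cL^2$ bound into a pointwise one.

\subsection{Literature Overview}
Estimate \eqref{eq:dss} is a variant of Sontag's input-to-state stability
(ISS) \cite{Sontag}. The approach of \cite{TPT17} was first presented in
\cite{TPT16}. It was extended to balance laws in \cite{TPT18} and is reviewed
in \cite{MP20}. The recent paper \cite{Carvalho} treats more general
controllers, with filtered disturbances and a different matrix inequality. Its
Lyapunov function has four terms, among them separate energies for $X$ and
$X_z$. For static boundary conditions, ISS in sup norms is proved in
\cite{BCH} under a contraction condition in a weighted $\ell^\infty$-norm,
which is more restrictive than its Euclidean counterpart.

The tools used below are known. Exponentially weighted energies with a
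diagonal scaling are taken from \cite{CBA}; see also \cite{BC}. Rewriting a
hyperbolic system as a delay equation along characteristics is classical
\cite{CK}, and is used for stability analysis in \cite{CN}. Measuring
$\cH^1$-regularity through $Y$ is an instance of the standard use of the
graph norm of a shifted generator. In \cite[proof of Theorem~2]{MBA}, a
low-pass filter is eliminated from a closed loop by applying a first-order
differential operator, before a frequency-domain study of model mismatch.
Finally, Lemma~\ref{lem:bdry} is a storage inequality in the sense of Willems
\cite{Willems}.

\subsection{Contribution}
We show that the hypotheses of \cite[Theorem~2]{TPT17} provide an explicit
matrix $P>0$ such that the weighted energy of $Y$, plus $X(1)^\top PX(1)$, is
a Lyapunov function. The verification amounts to evaluating the assumed matrix
inequality at one vector. The proof then differentiates one integral and uses
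Young's inequality once, and it applies directly to $\cH^1$ solutions. It
yields \eqref{eq:dss} even without the term $|\eta^0-X^0(1)|^2$. We also
construct the solutions, so that no result of \cite{TPT17} is invoked. The
application to quantized control in \cite[Section~5]{TPT17} is not revisited.

\section{Refined Problem Formulation}

\subsection{Preliminaries}
We write $\cL^2$ and $\cH^1$ for the usual spaces of $\R^n$-valued functions
on $(0,1)$, with $\|X\|_{\cH^1}^2=\|X\|_{\cL^2}^2+\|X_z\|_{\cL^2}^2$.
Functions of class $\cH^1$ are identified with their absolutely continuous
representatives. The induced Euclidean norm of a matrix is $\|\cdot\|_2$. We
set $F:=BK$, $\tau_i:=1/\lambda_i$ and $\lambda_{\min}:=\min_i\lambda_i$. As
in \cite{TPT17}, the initial data are required to be \emph{compatible}:
\begin{equation}\label{eq:compat}
(X^0,\eta^0)\in\cH^1\times\R^n,\qquad X^0(0)=HX^0(1)+F\eta^0 .
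\end{equation}

\subsection{Obtaining DSS from the Variable $Y$}
The next proposition reduces the problem to bounding $|X(1)|$ and
$\|Y\|_{\cL^2}$.

\begin{prop}\label{prop:norm}
There are $c_1,c_2>0$, depending only on $\alpha$ and $\Lambda$, such that
for every $X\in\cH^1$, with $Y:=\alpha X-\Lambda X_z$,
\[
c_1\Big(\max_{z\in[0,1]}|X(z)|^2+\|X\|_{\cH^1}^2\Big)
\le |X(1)|^2+\|Y\|_{\cL^2}^2\le c_2\|X\|_{\cH^1}^2 .
\]
\end{prop}

\begin{proof}
Solving $X_z=\Lambda^{-1}(\alpha X-Y)$ backward from $z=1$ gives
\[
X(z)=e^{-\alpha(1-z)\Lambda^{-1}}X(1)
+\int_z^1e^{-\alpha(s-z)\Lambda^{-1}}\Lambda^{-1}Y(s)\,ds .
\]
Both exponentials have norm at most one, so
$\max_z|X(z)|\le|X(1)|+\|Y\|_{\cL^2}/\lambda_{\min}$. The differential
equation then bounds $\|X_z\|_{\cL^2}$, which proves the first inequality.
The second follows from the definition of $Y$ and from
$X(1)=\int_0^1(X+zX_z)\,dz$.
\end{proof}

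\section{Existence of Solutions}

\begin{defn}\label{def:sol}
A \emph{solution} of \eqref{eq:plant}--\eqref{eq:ctrl} is a pair
$(X,\eta)\in\cC^0(\R_+;\cH^1\times\R^n)$ with initial value $(X^0,\eta^0)$
which satisfies the PDE in the sense of distributions, the boundary condition
for all $t\ge0$, and the equation for $\eta$ in integrated form.
\end{defn}

This is the regularity class of \cite[Theorem~1]{TPT17}, where solutions are
described as mild solutions of an abstract equation. A mild solution satisfies
the equations integrated in time, so in this class it is a solution in the
sense of Definition~\ref{def:sol}.

\begin{thm}\label{thm:sol}
For all data satisfying \eqref{eq:compat} and all
$d\in\cL^\infty_{\rm loc}(\R_+;\R^n)$, the closed loop has a unique solution.
It has the form
\begin{equation}\label{eq:char}
X_i(z,t)=v_i(t-\tau_iz),\qquad i=1,\dots,n,
\end{equation}
where $v_i$ is of class $\cH^1$ on $(-\tau_i,T)$ for every $T>0$.
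\end{thm}

\begin{proof}
A solution is jointly continuous in $(z,t)$. For a continuous function,
\eqref{eq:pde} says that \eqref{eq:char} holds with $v_i$ continuous and
$v_i(s)=X^0_i(-\lambda_is)$ on $[-\tau_i,0]$. With $x(t):=X(1,t)$, the
remaining equations read, for $t\ge0$,
\begin{equation}\label{eq:delay}
x_i(t)=v_i(t-\tau_i),\qquad
\dot\eta+\alpha\eta=\alpha(x+d),\qquad
v=Hx+F\eta .
\end{equation}
Let $h:=\min_i\tau_i$, and suppose that $v$ and $\eta$ are known and of class
$\cH^1$ up to time $kh$, for an integer $k\ge0$. The three equations in
\eqref{eq:delay} determine, in turn, $x$, $\eta$ and $v$ on $[kh,(k+1)h]$,
all of class $\cH^1$. The function $v$ has no jump at $kh$: this follows from
\eqref{eq:compat} if $k=0$, and from the continuity of $x$ and $\eta$ if
$k\ge1$. By induction, $(v,\eta)$ exists, is unique and has the stated
regularity. Since translations are continuous in $\cL^2$, formula
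\eqref{eq:char} gives $X\in\cC^0(\R_+;\cH^1)$.
\end{proof}

\section{Closed Loop and Stability Analysis}

\subsection{Eliminating the Controller State}
Along a solution, define the locally square integrable functions
$r_i:=\dot v_i+\alpha v_i$ and $p:=\dot x+\alpha x$. By \eqref{eq:char},
\begin{equation}\label{eq:Ychar}
Y_i(z,t)=r_i(t-\tau_iz),\qquad p_i(t)=r_i(t-\tau_i).
\end{equation}
Thus $r$ and $p$ are the inflow and the outflow of $Y$. Applying
$\frac{d}{dt}+\alpha$ to the last equation in \eqref{eq:delay}, we find that,
for almost every $t>0$,
\begin{equation}\label{eq:loop}
r=Hp+\alpha Fx+\alpha Fd,\qquad \dot x=p-\alpha x .
\end{equation}

\subsection{Stability Result}
We keep the notation of \cite{TPT17}. Given a diagonal matrix $D>0$ and
positive scalars $\mu,\nu,\beta_1,\beta_2,\beta_3$, put
\[
\rho:=e^{-\mu}-\nu^2,\qquad Q:=F^\top D^2F,\qquad G:=H^\top D^2F .
\]
With the abbreviation $N:=\rho D^2+Q+G+G^\top$, define the symmetric matrix
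\[
\Omega:=\begin{bmatrix}
\rho\beta_1D^2 & -\beta_1(G+Q) & 0\\
\ast & 2\alpha\beta_3I-(\beta_1+\alpha^2\beta_2)Q & \beta_3I+\alpha\beta_2G\\
\ast & \ast & \beta_2N
\end{bmatrix}.
\]

\begin{thm}[cf.\ {\cite[Theorem~2]{TPT17}}]\label{thm:main}
Suppose that, for some such $D,\mu,\nu,\beta_1,\beta_2,\beta_3$ and some
$\zeta>0$,
\begin{subequations}\label{eq:hyp}
\begin{gather}
\|D(H+BK)D^{-1}\|_2\le\nu<1,\label{eq:hypa}\\
\Omega>\zeta I.\label{eq:hypb}
\end{gather}
\end{subequations}
Then there are $C,\sigma>0$ such that, for all data satisfying
\eqref{eq:compat}, all $d\in\cL^\infty_{\rm loc}(\R_+;\R^n)$ and all $t\ge0$,
the solution of \eqref{eq:plant}--\eqref{eq:ctrl} satisfies
\begin{equation}\label{eq:main}
\max_{z\in[0,1]}|X(z,t)|^2+\|X(\cdot,t)\|_{\cH^1}^2
\le C\big(e^{-\sigma t}\|X^0\|_{\cH^1}^2+\|d_{[0,t]}\|_\infty^2\big).
\end{equation}
In particular, the DSS estimate \eqref{eq:dss} holds.
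\end{thm}

\begin{rem}\label{rem:square}
The statement in \cite{TPT17} refers to a display, numbered (4) there, which
bounds the unsquared maximum norm by
$c\,e^{-at}M_{X^0}+\gamma(\|d_{[0,t]}\|_\infty)$. Since $M_{X^0}$ is quadratic
in the data, this cannot hold with a uniform $c$: take $d=0$, $t=0$, and scale
the data toward zero. That display must therefore be read with
$M_{X^0}^{1/2}$, or with $c$ depending on the data. Both readings follow from
\eqref{eq:dss}, with $a=\sigma/2$ and $\gamma(s)=\sqrt C\,s$.
\end{rem}

The next three subsections prove Theorem~\ref{thm:main}.

\subsection{Construction of the Lyapunov Function}
Let $b:=\beta_3/\beta_2$, and define the symmetric matrix
\[
P:=\alpha(2N-G-G^\top)-bI .
\]
For $X\in\cH^1$ and $Y=\alpha X-\Lambda X_z$, we take
\begin{equation}\label{eq:V}
V(X):=W(X)+X(1)^\top PX(1),\qquad
W(X):=\int_0^1e^{-\mu z}\,Y(z)^\top D^2\Lambda^{-1}Y(z)\,dz .
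\end{equation}
The hypotheses \eqref{eq:hyp} are used only in the following lemma.

\begin{lem}\label{lem:bdry}
Under \eqref{eq:hyp}, the quadratic form
\[
\Phi(x,p):=e^{-\mu}|Dp|^2-|D(Hp+\alpha Fx)|^2-2x^\top P(p-\alpha x)
\]
is positive definite on $\R^n\times\R^n$, and $P>0$.
\end{lem}

\begin{proof}
Condition \eqref{eq:hypa} gives $H^\top D^2H+G+G^\top+Q\le\nu^2D^2$, that is,
$N\le e^{-\mu}D^2-H^\top D^2H$. Hence
\begin{equation}\label{eq:Philow}
\Phi(x,p)\ge p^\top Np-2x^\top(P+\alpha G^\top)p
+x^\top(2\alpha P-\alpha^2Q)x .
\end{equation}
On the other hand, for $w:=\col(0,\,x,\,p-2\alpha x)$,
\begin{align*}
&\beta_2^{-1}\big(w^\top\Omega w+\beta_1x^\top Qx\big)\\
&\quad=x^\top(2\alpha bI-\alpha^2Q)x+2x^\top(bI+\alpha G)(p-2\alpha x)
+(p-2\alpha x)^\top N(p-2\alpha x)\\
&\quad=p^\top Np-2x^\top(2\alpha N-\alpha G-bI)p
+x^\top\big(2\alpha(2\alpha N-2\alpha G-bI)-\alpha^2Q\big)x .
\end{align*}
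By the definition of $P$ and the identity $x^\top Gx=x^\top G^\top x$, the
last line is the right-hand side of \eqref{eq:Philow}. As $Q\ge0$, condition
\eqref{eq:hypb} yields $\Phi(x,p)\ge\zeta|w|^2/\beta_2$, which is positive
unless $x=p=0$. Finally, $2\alpha\,x^\top Px\ge\Phi(x,0)>0$ for $x\ne0$.
\end{proof}

\subsection{Lyapunov Dissipation Inequality}
Let $D_1,\dots,D_n$ be the diagonal entries of $D$. Along a solution,
\eqref{eq:Ychar} and the substitution $s=t-\tau_iz$ give
\[
W=\sum_{i=1}^nD_i^2\int_{t-\tau_i}^te^{-\mu\lambda_i(t-s)}\,r_i(s)^2\,ds .
\]
Each $r_i^2$ is locally integrable. So $W$, and with it $V$, is locally
absolutely continuous in $t$, and almost everywhere
\begin{equation}\label{eq:Wdot}
\dot W\le|Dr|^2-e^{-\mu}|Dp|^2-\mu\lambda_{\min}W .
\end{equation}
Since $\Phi$ is positive definite, we can fix
$\sigma\in(0,\mu\lambda_{\min}]$ so small that
\begin{equation}\label{eq:sigma}
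\Phi(x,p)\ge\sigma\big(x^\top Px+|D(Hp+\alpha Fx)|^2\big)
\qquad\text{for all }x,p\in\R^n .
\end{equation}
Set $\chi:=(1+\sigma^{-1})\alpha^2\|DF\|_2^2$. By \eqref{eq:loop} and Young's
inequality,
\[
|Dr|^2\le(1+\sigma)|D(Hp+\alpha Fx)|^2+\chi|d|^2 .
\]
We insert this in \eqref{eq:Wdot}, add
$\frac{d}{dt}(x^\top Px)=2x^\top P(p-\alpha x)$, and use \eqref{eq:sigma}. For
almost every $t>0$, this gives
\begin{equation}\label{eq:diss}
\dot V\le-\sigma W-\Phi(x,p)+\sigma|D(Hp+\alpha Fx)|^2+\chi|d|^2
\le-\sigma V+\chi|d|^2 .
\end{equation}

\subsection{Obtaining the DSS Estimate}
Integration of \eqref{eq:diss} yields
\[
V(X(\cdot,t))\le e^{-\sigma t}V(X^0)+\frac{\chi}{\sigma}\|d_{[0,t]}\|_\infty^2 .
\]
Because $P>0$ and $D^2\Lambda^{-1}>0$, the functional $V(X)$ lies between two
positive constant multiples of $|X(1)|^2+\|Y\|_{\cL^2}^2$.
Proposition~\ref{prop:norm} now gives \eqref{eq:main}, and \eqref{eq:dss}
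follows from $\|X^0\|_{\cH^1}^2\le M_{X^0}$. Theorem~\ref{thm:main} is
proved.\hfill$\Box$

\subsection{ISS Estimate for the Closed Loop}
The controller state, which is absent from $V$, can be bounded afterwards.
Estimate \eqref{eq:main} remains true if $\sigma$ is decreased, so we may
assume $\sigma<\alpha$. From \eqref{eq:ctrl} we get
$\frac{d}{dt}|\eta|^2\le-\alpha|\eta|^2+2\alpha(|x|^2+|d|^2)$. Bounding
$|x|^2$ by \eqref{eq:main} and integrating, we obtain under \eqref{eq:hyp} a
constant $C'$ such that
\[
|\eta(t)|^2\le e^{-\alpha t}|\eta^0|^2
+C'\big(e^{-\sigma t}\|X^0\|_{\cH^1}^2+\|d_{[0,t]}\|_\infty^2\big).
\]
Together with \eqref{eq:main}, this is an ISS estimate for $(X,\eta)$ in
$\cH^1\times\R^n$.

\subsection{Comments on the Matrix Conditions}

\begin{rem}[A transpose in $\Omega$]
The matrix $\Omega$ above is the one stated in \cite{TPT17}. The computation
in \cite[Section~4.4]{TPT17} produces the cross term
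$-2\alpha\beta_2X_t(1,t)^\top G\,(\eta-X(1,t))$, which corresponds to $G^\top$
rather than $G$ in the $(2,3)$ block. Theorem~\ref{thm:main} holds for that
version of $\Omega$ as well. Indeed, take $P:=bI$ and $w:=\col(0,x,-p)$ in
Lemma~\ref{lem:bdry}. Then $\beta_2^{-1}(w^\top\Omega w+\beta_1x^\top Qx)$ is,
term by term, the right-hand side of \eqref{eq:Philow}, and the rest of the
proof is unchanged.

This also explains our choices for the stated version. Replacing
$-p=-\dot x-\alpha x$ by $p-2\alpha x=\dot x-\alpha x$ amounts to reversing
time. It exchanges $G$ and $G^\top$ up to a total derivative, because
$x^\top G\dot x=-x^\top G^\top\dot x+\frac{d}{dt}(x^\top Gx)$, and the total
derivatives are collected in $P$.
\end{rem}

\begin{rem}[Scope of the hypotheses]
The proof uses only the lower right $2n\times2n$ block of $\Omega$. It also
shows a restriction contained in \eqref{eq:hyp}. Since
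$0<N\le e^{-\mu}D^2-H^\top D^2H$, these conditions force
$\|DHD^{-1}\|_2<e^{-\mu/2}$. The criterion therefore applies only to plants
whose boundary condition is already dissipative for $u=0$.
\end{rem}

\section{Conclusions}
Under the matrix inequalities \eqref{eq:hyp}, and for compatible $\cH^1$
data, the DSS theorem of \cite{TPT17} follows from one energy balance for
$Y=X_t+\alpha X$. This variable eliminates the controller state and, together
with the boundary value $X(1,t)$, controls the maximum norm. The elimination
relies on the controller \eqref{eq:ctrl} having the same pole $-\alpha$ in
every channel. More general controllers, such as those of \cite{Carvalho},
are not covered.

\end{document}
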